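# Sharp conditions for convergence of Generalized Belief Propagation on junction graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly which interaction strengths guarantee convergence of Generalized Belief Propagation on a given junction graph. For pairwise models with arbitrary finite domains and local evidence, the condition is that an explicit finite matrix has spectral radius at most 1. This spectral radius is then the worst-case rate of convergence. For factors of any order, we show that the Mooij–Kappen condition for Loopy Belief Propagation implies convergence on every junction graph.

## 1 Introduction

Loopy Belief Propagation (LBP) often performs poorly on graphical models with short loops. A standard remedy is to group the factors into clusters and to pass messages that depend on several variables. This gives Generalized Belief Propagation (GBP) on a junction graph, also known as join-graph propagation [4, 5, 6]. These algorithms range from LBP to exact inference on a junction tree.

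Mooij and Kappen [1] assigned a strength to each factor and proved that LBP converges if a matrix of these strengths has spectral radius below 1. They left the extension to GBP open. One can treat each set of shared variables as a single variable and apply their condition, but the result may get worse as the clusters grow. For a square grid with couplings $J$, cut into $L\times L$ blocks, it reads $3\tanh(LJ)<1$.

In this work we ask whether the guarantee for the original model survives clustering, and exactly how much a given clustering adds to it. We show that it always survives (Theorem 4.1). For pairwise interactions we find the exact set of strengths that a given junction graph tolerates, together with the exact worst-case rate (Theorem 3.1). On the square grid, the admissible strength is $1/3$ for LBP, and for large blocks it tends to Onsager's critical value $\sqrt2-1$.

## 2 Background

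### 2.1 Graphical models and interaction strengths

Let $x_i$, $i\in V$, be finitely many variables with finite domains, and let $P(x)\propto\prod_I\psi^I(x_I)$ with strictly positive factors. For distinct $i,j\in I$, the *strength* introduced in [1] is

$$N(\psi^I,i,j):=\max_{\alpha\ne\alpha'}\max_{\beta\ne\beta'}\max_{\gamma,\gamma'}\tanh\left(\frac14\log\frac{\psi^I_{\alpha\beta\gamma}\,\psi^I_{\alpha'\beta'\gamma'}}{\psi^I_{\alpha'\beta\gamma}\,\psi^I_{\alpha\beta'\gamma'}}\right),$$

where the subscripts are the values of $x_i$, $x_j$ and $x_{I\setminus\{i,j\}}$. For a pair-potential we write $N(\psi^{ij})$. The Mooij–Kappen condition is $\rho(A)<1$, where $\rho$ denotes the spectral radius and

$$A_{I\to i,\,I'\to j}:=\begin{cases}N(\psi^I,i,j)&\text{if } j\in I\setminus i\text{ and }I'\ne I,\\0&\text{otherwise.}\end{cases}\tag{1}$$

### 2.2 Generalized Belief Propagation

A *junction graph* $\mathcal G$ is a finite connected graph of *clusters* and *links*, with the following data:

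- each cluster $a$ has a set of variables $V_a\subseteq V$;
- each link $\{a,b\}$ has a nonempty *separator* $S_{ab}\subseteq V_a\cap V_b$;
- each factor $I$ is assigned to exactly one cluster $a$, with $I\subseteq V_a$.

For each $i$, the clusters and links containing $i$ must form a nonempty tree $\mathcal G_i$. We write $K$ for the number of clusters and $\psi^a$ for the product of the factors assigned to $a$.

Each directed link $e=a\to b$ carries a message $\mu^e$, a positive probability distribution of the variables in $S_e:=S_{ab}$. The *inputs* of $e$ are the links $c\to a$ with $c\neq b$. The parallel GBP update is

$$F(\mu)^e(x_{S_e})\propto\sum_{x_{V_a\setminus S_e}}\psi^a(x_{V_a})\prod_{f\text{ input of }e}\mu^f(x_{S_f}).\tag{2}$$

LBP is the case in which $\mathcal G$ is the factor graph itself.

### 2.3 The unwrapped model

We adapt the computation tree used for LBP in [3]. Take the universal covering tree of $\mathcal G$. Give each node its own copy of the variables and factors of the corresponding cluster, and identify variables of adjacent nodes along the separators. Call the resulting factor graph $H$. It usually has loops.

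Since $\mathcal G_i$ is a tree, the nodes containing a given copy of $i$ form a subtree isomorphic to $\mathcal G_i$. Hence each variable of $H$ lies in at most $K$ nodes. Also, each copy of $i$ belongs to exactly one copy of every factor containing $i$, so $H$ is a covering of the original factor graph.

Fix a copy of a directed link $e$. Put $\partial_0:=\{e\}$, and let $\partial_{n+1}$ consist of the inputs, in the tree, of the links in $\partial_n$. Let $H_n$ be the finite model formed by the nodes that send the links in $\partial_0,\dots,\partial_{n-1}$. Its boundary is $B_n:=\bigcup_{f\in\partial_n}S_f$. Induction on (2) gives

$$F^n(\mu)^e(x_{S_e})\propto\sum_{x_{H_n\setminus S_e}}\ \prod_{I\in H_n}\psi^I(x_I)\prod_{f\in\partial_n}\mu^f(x_{S_f}).\tag{3}$$

Thus $F^n(\mu)^e$ is a mixture of the conditional laws $P_{H_n}(x_{S_e}\mid x_{B_n}=\xi)$. For $n\ge K$ the sets $S_e$ and $B_n$ are disjoint. After $K$ steps, therefore, all runs lie in a fixed compact set of positive messages.

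**Lemma 2.1** *Suppose that, for every $e$, the diameter of this set of conditional laws tends to zero as $n\to\infty$. Then GBP converges to a unique fixed point from all initial messages, under every schedule that updates each link infinitely often.*

**Proof.** Applying (3) to $\mu$ and to $F^k(\mu)$ shows that the parallel iterates are Cauchy. Their limit is positive and independent of $\mu$, and it is a fixed point by continuity. Under another schedule, for each $n$ the message on $e$ eventually has the form (3), possibly with different functions on different copies of a link. It is then a mixture of the same conditional laws. □

## 3 Special case: pairwise interactions

Fix a graph $G$ on $V$, numbers $J_{ij}\in(0,\infty)$ on its edges, and a junction graph $\mathcal G$. Let $\mathcal C(J)$ be the class of all pairwise models on $G$ with

$$N(\psi^{ij})\le\tanh J_{ij}\quad\text{for every edge.}$$

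The finite domains and the positive single-variable factors (the local evidence) are arbitrary.

One member of $\mathcal C(J)$ is *the ferromagnet*, which has $x_i=\pm1$, $\psi^{ij}=\exp(J_{ij}x_ix_j)$ and no evidence. We write $\langle\cdot\rangle_h$ for its expectation after adding factors $e^{h_ix_i}$ with $h_i\in[0,\infty]$. Here $h_i=\infty$ means that $x_i$ is *pinned* to $+1$. By Griffiths' inequalities [8], the expectation of any product of these variables is nonnegative, and nondecreasing in all $J_{ij}$ and $h_i$.

### 3.1 Comparison with the ferromagnet

We need a version, for $\mathcal C(J)$, of an inequality that Ding, Song and Sun [7] proved for ferromagnets in arbitrary fields. We follow their induction and their idea of mixing the cases $h_v=0$ and $h_v=\infty$. Larger domains are handled by a reduction to two states, familiar from proofs of Birkhoff's contraction theorem.

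For distributions $p,p'$ supported on two states $1,2$, define the *gap* $L:=\log\frac{p_1p'_2}{p_2p'_1}$.

**Lemma 3.1** *Let $p,p'$ be distributions with the same finite support, and let $w:=p'/p$. Then $(p,p')$ is a mixture of pairs of distributions $(u,uw)$ supported on at most two states. The largest total variation distance of a pair with gap $L\geq0$ is $\tanh(L/4)$.*

**Proof.** The extreme points of $\{u\ge0:\sum u=\sum uw=1\}$ have at most two nonzero entries. For the second claim put $a:=p_2$ and $b:=p'_1$. By the Cauchy–Schwarz inequality,

$$(1+e^{L/2})\sqrt{ab}=\sqrt{ab}+\sqrt{(1-a)(1-b)}\le1,\tag{4}$$

with equality if $a=b$. The distance is $1-a-b=(e^L-1)ab$. □

In the next lemma, evidence may have zeroes, provided it does not vanish identically. Two models with the same pair-potentials and with evidence $\phi_i$, $\phi'_i$ are called *$h$-close* if, whenever $h_i<\infty$, we have $\phi'_i=\phi_ie^{\eta_i}$ with $\max\eta_i-\min\eta_i\le4h_i$.

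**Lemma 3.2** *On any finite graph, two $h$-close models with $N(\psi^{ij})\le\tanh J_{ij}$ have a coupling $(X,X')$ such that $\Pr(X_o\ne X'_o)\le\langle x_o\rangle_h$ for all $o$.*

**Proof.** We use induction on the number of variables. Suppose first that $h_v=\infty$ for some $v$. Couple $X_v$ and $X_v'$ arbitrarily and condition on their values. The remaining models are close with $h_i$ replaced by $h_i+J_{iv}$ at the neighbours of $v$. Pinning $v$ has the same effect on the ferromagnet, so the induction hypothesis applies.

For finite $h$ we use a second induction, on the number of nonzero entries. If $h=0$, the models coincide. Otherwise choose $v$ with $h_v>0$, and let $h^0$ and $h^\infty$ be obtained by resetting $h_v$ to $0$ and $\infty$.

By changing the evidence at $v$, we can give $x_v$ any pair of marginals $(p,p')$ without changing the conditional laws given $x_v$. The two models depend affinely on $(p,p')$, and they are always $h^\infty$-close. Let $r>0$ be the ratio $p'/p$ obtained with no evidence at $v$. Call a pair *neutral* if $p'\propto rp$. Neutral pairs give $h^0$-close models.

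Define $\kappa$ by $\tanh\kappa=\langle x_v\rangle_{h^0}$. The induction hypothesis for neutral pairs on two states, together with Lemma 3.1, gives $\max\log r-\min\log r\le4\kappa$. Comparing the probabilities of $x_v=-1$ shows that

$$\langle\cdot\rangle_h=\lambda\langle\cdot\rangle_{h^0}+(1-\lambda)\langle\cdot\rangle_{h^\infty},\qquad\lambda:=\frac{1+e^{2\kappa}}{1+e^{2\kappa+2h_v}}.$$

Couplings can be mixed. It therefore suffices to write the actual pair $(p,p')$ as a mixture in which neutral pairs have total weight at least $\lambda$.

Pairs on one state are neutral. By Lemma 3.1 we may thus assume that there are two states, numbered so that $L\ge0$. Put $\ell:=\max\{0,\log(r_2/r_1)\}$. Then $\ell\le4\kappa$ and $L\le\ell+4h_v$.

Every pair with gap in $[0,\ell]$ is a mixture of neutral pairs. Indeed, $(p,p)$ is a mixture of pairs on one state, and the other gaps occur on the segment from $(p,p)$ to the neutral pair with first entry $p$.

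Now let $L>\ell$, with $a,b$ as in (4). On $[\max(a,b),1]$, the function $q(z):=\sqrt{(z-a)(z-b)}$ increases from $0$ to $e^{L/2}\sqrt{ab}$, with derivative at least 1. Choose $z$ with $q(z)=e^{\ell/2}\sqrt{ab}$. Then $(p,p')$ is a mixture of a pair with gap $\ell$, with weight $z$, and of the pair of point masses $(\delta_1,\delta_2)$. Since $1-z\le(e^{L/2}-e^{\ell/2})\sqrt{ab}$, inequality (4) gives

$$z\ge\frac{1+e^{\ell/2}}{1+e^{L/2}}\ge\frac{1+e^{\ell/2}}{1+e^{\ell/2+2h_v}}\ge\lambda.\qquad\square$$

### 3.2 The distance between two runs

Let $d$ be the distance between two messages given by the least expected number of disagreeing variables in a coupling. For the ferromagnet on $H_n$ with $B_n$ pinned, put

$$M_n^e:=\sum_{o\in S_e}\langle x_o\rangle,\qquad M_n:=\max_eM^e_n.$$

**Corollary 3.1** *The supremum of $d\big(F^n(\mu)^e,F^n(\mu')^e\big)$, over all models in $\mathcal C(J)$ and all initial messages, equals $M_n^e$.*

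**Proof.** For the upper bound, use (3) and apply Lemma 3.2 on $H_n$, with $h=\infty$ on $B_n$ and $h=0$ elsewhere. For the lower bound, take the ferromagnet and let $\mu,\mu'$ concentrate on the all-plus and all-minus configurations. □

By Griffiths' inequalities, the correlations of $x_{S_e}$ in the ferromagnet on $H_n$ increase with $n$ if the boundary is free, and decrease if it is pinned. Hence GBP for the ferromagnet converges from uniform messages to a fixed point $\mu_*$, which is invariant under $x\mapsto-x$. From all-plus messages it converges to a fixed point $\mu_+$.

### 3.3 A finite matrix

Consider families $v=(v^e)$ of odd functions $v^e:\{\pm1\}^{S_e}\to\mathbb R$. They form a space of dimension $\sum_e2^{|S_e|-1}$. On this space define

$$(A_{\mathcal G}v)^e(x_{S_e}):=\mathbb E\Big[\sum_{f\text{ input of }e}v^f(x_{S_f})\ \Big|\ x_{S_e}\Big].\tag{5}$$

For $e=a\to b$, the expectation refers to the law proportional to $\psi^a\prod_{f\text{ input of }e}\mu_*^f$ for the ferromagnet. Thus $A_{\mathcal G}$ depends only on $\mathcal G$ and $J$.

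In logarithmic coordinates modulo constants, $A_{\mathcal G}$ is the restriction of $F'(\mu_*)$ to the invariant subspace of odd functions. For LBP its nonzero entries are $1$ and $\tanh J_{ij}$. In that case $\rho(A_{\mathcal G})^2$ is the spectral radius of the matrix (1) of the ferromagnet, because two steps of (2) make one update in [1].

Let $\langle\cdot\rangle^e$ be the limit of the free ferromagnets on $H_m$ as $m\to\infty$, and put

$$\chi_n^e:=\sum_{o\in S_e}\sum_{f\in\partial_n}\sum_{y\in S_f}\langle x_ox_y\rangle^e.$$

**Lemma 3.3** *There is a constant $C$ such that $M_n^e\le\chi_n^e\le C\|A_{\mathcal G}^n\|$ for all $n$ and $e$.*

**Proof.** Flip the variables $y\in B_n$ from $-1$ to $+1$, one at a time. By Lemma 3.2 and Griffiths' inequalities, each flip changes $\Pr(x_o=1)$ by at most $\langle x_ox_y\rangle^e$. This gives the first inequality.

Differentiating (3) at $\mu_*$ gives $(A^n_{\mathcal G}v)^e=\langle\sum_{f\in\partial_n}v^f\mid x_{S_e}\rangle^e$. With $s^f:=\sum_{y\in S_f}x_y$, we obtain $\chi_n^e=\langle s^e\,(A^n_{\mathcal G}s)^e\rangle^e$. □

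**Lemma 3.4** *If $M_n\to0$, then $\liminf M_n^{1/n}\ge\rho(A_{\mathcal G})$.*

**Proof.** Consider the ferromagnet, in logarithmic coordinates $z$ centred at $\mu_*$. Corollary 3.1 and compactness give $\|F^n(z)\|\le CM_n$ for all $z$ and all $n\ge K$. In particular, orbits that start close enough to $0$ stay in any prescribed neighbourhood of $0$.

Choose $\gamma\in(0,\rho(A_{\mathcal G}))$ that is not the modulus of an eigenvalue of $F'(0)$. Split $z=z_1+z_2$ according to the eigenvalues of modulus above and below $\gamma$. For suitable norms and some $\eta>0$,

$$\|F'(0)z_1\|\ge(\gamma+\eta)\|z_1\|,\qquad\|F'(0)z_2\|\le(\gamma-\eta)\|z_2\|.$$

Near $0$, both components of the nonlinear remainder are at most $\eta\max(\|z_1\|,\|z_2\|)$. There $F$ preserves the cone $\|z_2\|\le\|z_1\|$ and multiplies $\|z_1\|$ by at least $\gamma$ on it. A small nonzero starting point in the cone gives $\gamma^n\|z_1\|\le CM_n$. □

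### 3.4 The boundary case

To decide the case $\rho(A_{\mathcal G})=1$, we show that the first inequality of Lemma 3.3 loses an exponential factor whenever $M_n^e$ does not tend to zero.

We use random currents [10]. Merge the pinned variables of a finite ferromagnet into one vertex $g$. A *current* assigns integers $k_{ij}\ge0$ to the edges and has weight $\prod J_{ij}^{k_{ij}}/k_{ij}!$. Its *sources* are the vertices of odd total degree. For a set $T$ of even size, $\langle\prod_{i\in T}x_i\rangle$ is the total weight of currents with sources $T$, divided by that of sourceless currents.

Take two independent sourceless currents, and call an edge *open* if either is nonzero on it. Let $\Omega$ be the open component of $g$. The switching lemma gives

$$\Pr(z\in\Omega)=\langle x_z\rangle^2,\qquad\operatorname{Cov}(x_o,x_y)=\mathbb E\big[\mathbf 1_{\{o,y\notin\Omega\}}\langle x_ox_y\rangle_{\Omega^c}\big],\tag{6}$$

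where $\langle\cdot\rangle_{\Omega^c}$ is the free ferromagnet on the complement of $\Omega$.

**Lemma 3.5** *If $\lim_nM^e_n>0$, then $\liminf_n(\chi_n^e)^{1/n}>1$.*

**Proof.** Choose $o\in S_e$ with positive mean under $\mu_+^e$. Delete all variables that are not connected to $o$ in $\bigcup_mH_m$; they are independent of the others.

Any two remaining variables in a common node are joined by a path of bounded length, say at most $r$. Indeed, such a bound holds within each component of $H$, since there are finitely many types of node. For all but finitely many nodes, these paths lie in $\bigcup_m H_m$.

*Step 1: active links.* Call a link $f$ of the tree *active* if some remaining variable of $S_f$ has positive mean under $\mu_+^f$. These positive means have a common lower bound $2\delta>0$. On an inactive link, $\mu_+^f=\mu_*^f$ on the remaining variables, by Lemma 3.2.

Let $\mathcal L_n\subseteq\partial_n$ consist of the active links reached from $e$ through active links. We pin only the separators of $\mathcal L_n$, and work in $H_m$ with $m$ large in terms of $n$.

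Let $f$ lie on a path from $e$ to $\mathcal L_n$. Its message $\mu_+^f$ is obtained by feeding in $\mu_*$ on the inactive side branches and $\mu_+$ on $\mathcal L_n$. Pinning the latter separators can only increase the means. So for large $m$, some variable of $S_f$ has mean at least $\delta$ in the part of $H_m$ behind $f$, with the separators of $\mathcal L_n$ in that part pinned. For $f=e$ this holds for $o$.

*Step 2: pinning one variable at a time.* Order the inputs of each link uniformly at random, independently for different links. Visit the links $f\in\mathcal L_n$ in the resulting depth-first order, and pin the variables $y\in S_f$ one by one. Pinning $y$ increases $\langle x_o\rangle$ by $\operatorname{Cov}(x_o,x_y)/(1+\langle x_y\rangle)$. Hence

$$\delta\le\sum_{f\in\mathcal L_n}\sum_{y\in S_f}\mathbb E\operatorname{Cov}(x_o,x_y),\tag{7}$$

where each covariance is computed with the earlier variables pinned.

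*Step 3: each branching costs a constant factor.* Fix $f$ and $y$. A *branching* is a node on the path from $e$ to $f$ that has an active input $f'$ off the path. With probability $1/2$, $f'$ is visited before $f$. Suppose that this happens, and let $\Gamma$ be the part of $H_m$ behind $f'$.

We claim that, given the currents outside $\Gamma$, an open path in $\Gamma$ joins $S_{f'}$ to $g$ with probability at least $\delta^2$. The conditioning prescribes source sets $T_1,T_2\subseteq S_{f'}\cup\{g\}$ for the two currents on $\Gamma$. The claim is immediate if $g$ is a source or if $S_{f'}$ contains a pinned variable.

Otherwise, consider a possible component $\Omega$ of $g$ in $\Gamma$ that avoids $S_{f'}$. Its probability is the corresponding probability for sourceless currents, multiplied by

$$\prod_{k=1,2}\frac{\langle\prod_{i\in T_k}x_i\rangle_{\Gamma\setminus\Omega}}{\langle\prod_{i\in T_k}x_i\rangle_\Gamma}\le1.$$

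The claim now follows from Step 1 and the first identity in (6).

Given the parities of the currents, edges are open independently, each with probability at least $1-1/\cosh J_{ij}$. At the cost of a constant factor, we can therefore also require all edges within distance $r$ of the branching node to be open. Then all variables of that node lie in $\Omega$. They separate $o$ from $y$, so the integrand in (6) vanishes.

This event involves only $\Gamma$ and a bounded neighbourhood of the node. Its probability given all other edges is bounded below. For branchings a sufficiently large constant distance apart, the edge sets involved are disjoint, and the events concerning the order are independent. Thus a path with $b$ branchings satisfies

$$\mathbb E\operatorname{Cov}(x_o,x_y)\le Ce^{-cb}\langle x_ox_y\rangle^e,$$

with constants $C,c>0$ independent of $n$ and $m$.

*Step 4: paths with few branchings.* In the random-cluster representation [9], $\langle x_ox_y\rangle^e$ is a connection probability. Each edge is closed with conditional probability at least $e^{-2J_{ij}}$. Since $o$ and $y$ are separated by linearly many disjoint edge cuts of bounded size, $\langle x_ox_y\rangle^e\le C\theta^n$ for some $\theta<1$.

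A path to $\mathcal L_n$ is determined by its choices at branchings. So at most $K^{\varepsilon n}$ such paths have at most $\varepsilon n$ branchings. Choose $\varepsilon>0$ with $K^\varepsilon\theta<1$. Then (7) gives

$$\delta\le C'(K^\varepsilon\theta)^n+Ce^{-c\varepsilon n}\chi_n^e,$$

which proves the lemma. □

### 3.5 A necessary and sufficient condition

Combining the lemmas gives the main result.

**Theorem 3.1** *Let $\mathcal G$ be any junction graph, and let $A_{\mathcal G}$ be the matrix (5).*

1. *If $\rho(A_{\mathcal G})\le1$, then for every model in $\mathcal C(J)$, GBP converges to a unique fixed point. This holds for all initial messages and every schedule that updates each link infinitely often.*
2. *If $\rho(A_{\mathcal G})>1$, then GBP has at least three fixed points for the ferromagnet.*
3. *The worst-case distance $M_n$ between two parallel runs satisfies*
$$\lim_{n\to\infty}M_n^{1/n}=\min\{\rho(A_{\mathcal G}),1\}.$$

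**Proof.** The sequence $M_n$ is nonincreasing. Suppose that its limit is zero. Then Lemma 3.4 gives $\rho(A_{\mathcal G})\le1$, and convergence follows from Corollary 3.1 and Lemma 2.1. The rate follows from Lemmas 3.3 and 3.4 and Gelfand's formula.

Suppose instead that the limit is positive. Then $M_n^{1/n}\to1$, and Lemmas 3.5 and 3.3 give $\rho(A_{\mathcal G})>1$. The fixed points $\mu_*$, $\mu_+$ and the reflection of $\mu_+$ are distinct. □

The proof also shows that $\rho(A_{\mathcal G})>1$ if and only if some $\chi_n^e$ grows exponentially.

## 4 General case

For factors of higher order we do not know an extremal model. We can still bound influences in $H$ using the matrix (1). We change a clamped variable in one factor at a time, as in [13, 14].

A *walk* is a sequence $i_0,I_1,i_1,\dots,I_m,i_m$ in which $i_{l-1}$ and $i_l$ are distinct members of $I_l$, and $I_{l+1}\ne I_l$. Its weight is $\prod_lN(\psi^{I_l},i_{l-1},i_l)$.

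**Lemma 4.1** *Consider a finite model with some clamped variables, including $y$ but not $o$. Changing the value of $x_y$ changes the law of $x_o$, in total variation, by at most the total weight of the walks from $y$ to $o$.*

**Proof.** Allow a clamped variable to show different values to different factors. Let $D(I,i)$ be the total weight of the walks to $o$ that begin with $i,I$. It suffices to show that changing the value that $i$ shows to $I$, from $\alpha$ to $\alpha'$, changes any probability $P(x_o\in E)$ by at most $D(I,i)$. We use induction on the number of free variables.

Let $U$ be the set of free variables of $I$. If $U$ is empty, nothing changes. Otherwise the law of $x_U$ is reweighted by $w(u):=\psi^I(\alpha',u)/\psi^I(\alpha,u)$, with the other clamped arguments held fixed. The function $\Phi(u):=P(x_o\in E\mid x_U=u)$ stays the same. By Lemma 3.1, the change is at most

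$$\max_{u\ne u'}\ \tanh\left(\frac14\left|\log\frac{w(u)}{w(u')}\right|\right)|\Phi(u)-\Phi(u')|.$$

For every $j$ with $u_j\ne u_j'$, the first factor is at most $N(\psi^I,i,j)$. Pass from $u$ to $u'$ one such coordinate at a time.

If $o\in U$, only the coordinate $j=o$ changes $\Phi$, and by at most 1. If $o\notin U$, coordinate $j$ changes $\Phi$ by at most $\sum_{I'\ni j,\,I'\ne I}D(I',j)$. This follows from the induction hypothesis, because $I$ now has no free variables. In both cases the total is at most $D(I,i)$. □

**Theorem 4.1** *If the matrix (1) of the original model satisfies $\rho(A)<1$, then GBP converges to a unique fixed point on every junction graph. This holds for all initial messages and every schedule that updates each link infinitely often. Parallel updates converge geometrically.*

**Proof.** Each variable of $H$ lies in at most $K$ nodes, so a walk from $B_n$ to $o\in S_e$ has length $m\ge n/K-1$. Since $H$ is a covering, walks ending at $o$ are determined by their projections. Those of length $m$ therefore have total weight at most $\mathbf 1^TA^{m-1}\mathbf 1$.

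Take two boundary values on $B_n$, with $n\geq 2K$. Couple the variables of $S_e$ one at a time, clamping those that already agree. By Lemma 4.1, the total variation distance between the two laws of $x_{S_e}$ is at most

$$|S_e|\sum_{m\ge n/K-1}\mathbf 1^TA^{m-1}\mathbf 1.$$

This tends to zero geometrically, and Lemma 2.1 applies. □

## 5 Discussion and conclusions

### 5.1 Comparison with other work

Tatikonda and Jordan [3] related convergence of LBP to uniqueness of the Gibbs measure on the computation tree. Section 2.3 carries their argument over to a covering with loops. The explicit conditions of [1, 2] concern LBP, and in that case Theorem 3.1 recovers their threshold for pairwise models with arbitrary evidence.

Koehler [15] proved convergence of LBP for ferromagnets started from all-plus messages. Chen and Vasal [16] studied the same initialization for ferromagnets on graphs with motifs. Kirkley, Cantwell and Newman [17] located the transition of a loop-corrected algorithm by linearizing at its symmetric fixed point. The matrix (5) is a linearization of this kind. Theorem 3.1 shows that this local test, applied to one binary model, decides global convergence for the whole class $\mathcal C(J)$. We know of no earlier sharp condition for general junction graphs.

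The inequality of [7] has recently been extended to further ferromagnetic spin distributions [18, 19]. The first bound in Lemma 3.3 also follows from the Simon–Lieb inequality [11]. Lemma 3.5 is a continuity statement for an Ising phase transition. Hutchcroft [20] proved continuity on nonamenable Cayley graphs; our argument uses the bounded separators of $H$ instead.

### 5.2 Comparison with LBP on the square grid

Take a periodic square grid with uniform $t=\tanh J$. Cut it into $L\times L$ blocks, at least three in each direction. The clusters are the blocks and the *seams*, each seam holding the $L$ edges between two adjacent blocks. The separators are the sides of the blocks. Then $H$ consists of blocks glued along a 4-regular tree.

For $L=1$ we have LBP, and the threshold is $t=1/3$. For $L=2$, write $a\oplus b:=(a+b)/(1+ab)$. The correlation $w$ in a block-to-seam message of $\mu_*$ is the least nonnegative solution of $w=t\oplus\tau^3$, where $\tau=t\oplus(t^2w)$. Two applications of (5) multiply the vector $s$ of Lemma 3.3 by

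$$\frac{t(1+w)}{1+t^2w}\left(1+\frac{2\tau}{1-\tau+\tau^2}\right).$$

Numerically, this reaches 1 at $t\approx0.360$. The direct use of [1] described in the introduction gives only $t\approx0.172$.

**Corollary 5.1** *If $t<\sqrt2-1$, then $\rho(A_{\mathcal G})<1$ for all large $L$. If $t>\sqrt2-1$, then $\rho(A_{\mathcal G})>1$ for all large $L$.*

**Proof.** We use the random-cluster representation [9]. Let $t<\sqrt2-1$. By [12], the centre of a planar box of radius $k$ is connected to its boundary with probability at most $Ce^{-ck}$, under any boundary condition.

For $L>2R+2$, each ball of radius $R$ in $H$ is a ball in a helicoid: a bi-infinite chain of quadrants, glued in turn around a corner. The corner vertices form its axis, and the ball has $O(R^3)$ vertices. We bound the probability of an open path from the centre to distance $R$.

The probability that such a path visits a vertex at distance at least $\sqrt R$ from the axis is $O(R^3e^{-c'\sqrt R})$. Otherwise, for large $R$, the path crosses at least $R/2$ consecutive quadrants.

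Each crossing passes through a diagonal vertex $(k,k)$ of the quadrant. Choose $k_0$ with $\sum_{k\ge k_0}Ce^{-ck}<1/2$. The quadrant is blocked if all edges at $(k,k)$ are closed for $k<k_0$, and no $(k,k)$ with $k\ge k_0$ is connected to the sides. By the FKG inequality, this has probability bounded below, given all edges outside the quadrant other than those at its corner. Using every second quadrant, we bound the second case by $O(e^{-c''R})$.

For large $R$, the free ferromagnet on the ball around any $o$ therefore satisfies

$$\sum_{y:\operatorname{dist}(o,y)=R}\langle x_ox_y\rangle_{\rm ball}\le\tfrac12.$$

The Simon–Lieb inequality [11] gives $\langle x_o\rangle\le\sum_y\langle x_ox_y\rangle_{\rm ball}\langle x_y\rangle$, summed over the same $y$, when all pinned variables lie outside the ball. Iterating it shows that $M_n$ decays geometrically. By Theorem 3.1, $\rho(A_{\mathcal G})<1$.

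Now let $t>\sqrt2-1$. By planar duality and the same decay estimate, for large $L$ each $L\times L$ or $2L\times L$ rectangle has an open crossing in a prescribed direction with probability at least $1-\varepsilon$. In a chain of $n$ blocks, require both crossings of every block and the long crossing of every consecutive pair. The FKG inequality gives $\chi^e_{2n-1}\ge3^n(1-\varepsilon)^{3n}$ for a block-to-seam link $e$. For small $\varepsilon$, Lemma 3.3 yields $\rho(A_{\mathcal G})>1$. □

### 5.3 Open questions

Theorem 3.1 is sharp for the class $\mathcal C(J)$. An individual model may converge beyond the threshold, for instance because of strong evidence. For factors of higher order, Theorem 4.1 is only a sufficient condition, and we do not know the exact threshold.

All proofs rest on the representation (3). They do not cover damped updates, or Kikuchi region graphs that are not junction graphs, such as the one built from all plaquettes of a grid. It would be interesting to know whether the ferromagnet remains the worst case there.
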